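# Pairs and Numerals: Lower Bounds for Description Logic $\mathcal{ALCQI}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $\mathcal{ALCQI}$ with general axioms, one role name and $N$ types, tree models need $\Theta(N^2)$ distinct subtrees in the worst case, against at most $N$ for $\mathcal{ALCQ}$ and $\mathcal{ALCI}$. Every deterministic decision procedure needs worst-case time $N^{2-o(1)}$, without any complexity assumption. When each numeral counts as one symbol, the best exponent for $n$ symbols is, up to a constant factor, that of integer programming with a 0/1 matrix of $n$ rows.

## 1 Motivation and Brief Introduction

Number restrictions and inverse roles are reputed to be much harder together than apart. Ding [Din07] outlines an ExpTime tableau procedure for their combination, with a bound that he describes as insensitive to the coding of numbers. The bound has three factors: the size of the blocked tree, the size of the `Nogood` table, and the cost of the linear integer inequalities at one node. The first two count records that describe a node *together with its predecessor*. We ask how far the three factors can be reduced.

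Let $N$ be the number of types, that is, of fully decided propositional branches.

1. With one role name, tree models need $\Theta(N^2)$ distinct subtrees in the worst case, and a contradiction may first appear at distance $\Theta(N^2)$ from the root. Without inverse roles, or without counting, both quantities are at most $N$ (Lemma 1, Theorem 1).
2. Giving up tableaux does not help. On a family of problems of length polylogarithmic in $N$, the deterministic time complexity is $N^2$ up to polylogarithmic factors, even on random access machines (Theorem 2). An exponent above 2 for $\mathcal{ALCQI}$ would imply a superlinear lower bound for SAT (Proposition 1).
3. When numerals count as single symbols, $\mathcal{ALCQI}$ has the same exponent, up to a constant factor, as integer programming with a 0/1 matrix (Theorem 3). For $n$ symbols this exponent is $O(n\log n)$, which is optimal if the Exponential Time Hypothesis (ETH) holds.

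**Definition 1 (Concepts).** A *role* $\rho$ is a role name $R$ or its inverse $R^-$. Concepts are given by
$$C,D ::= \top \mid A \mid \neg C \mid C\sqcap D \mid C\sqcup D \mid \exists^{\ge k}\rho.C \mid \exists^{\le k}\rho.C .$$
The last two forms are *modal constraints*. They hold at an element that has at least, respectively at most, $k$ many $\rho$-neighbours in $C$. We use the usual abbreviations $\bot$, $\leftrightarrow$, $\exists\rho.C$ and $\exists^{=k}\rho.C$. The logic $\mathcal{ALCQ}$ has no inverse roles, and $\mathcal{ALCI}$ has only $\exists^{\ge1}$ and $\exists^{\le0}$.

**Definition 2 (Problems).** A *problem* is a pair $(E,G)$ of concepts. A *model* is an interpretation in which $E$ holds somewhere and $G$ holds everywhere. We write $r$ for the number of role names and $L$ for the length in bits, with binary numerals. We write $n$ for the number of symbols, where each name and each numeral is one symbol.

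## 2 Preliminaries and Notations

### 2.1 Types and Radius

**Definition 3 (Types and Pairs).** The *atoms* of a problem are the concept names and modal constraints that occur in it at any depth. Here $\exists^{\le k}\rho.C$ is read as $\neg\exists^{\ge k+1}\rho.C$. A *type* is a truth assignment to the atoms that makes $G$ true. A *pair* $(s,\rho,t)$ consists of two types and a role between them.

We assume that the number $N$ of types is positive. There are $2rN^2$ pairs. Every element $x$ that satisfies $G$ has a type $\mathrm{tp}(x)$.

**Definition 4 (Radius).** A problem *holds up to $d$* if some interpretation has an element of $E$ such that $G$ holds within distance $d$ of it. Distance ignores the direction of edges. The *radius* of an unsatisfiable problem is the least $d$ up to which it does not hold.

The next lemma is the familiar argument behind blocking.

**Lemma 1.** *Let $K=2rN^2+1$, or let $K=N$ if the problem is in $\mathcal{ALCQ}$ or $\mathcal{ALCI}$. A problem that holds up to $K$ has a tree model with at most $K$ non-isomorphic subtrees.*

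*Proof.* Let $x_0$ satisfy $E$, with $G$ true within distance $K$. An *edge* is a triple $(x,\rho,y)$ in which $y$ is a $\rho$-neighbour of $x$. Its *continuations* are the edges leaving $y$, except $(y,\rho^-,x)$. If no edge leaves $x_0$, then $x_0$ alone is a model.

Otherwise, for $j<K$, let $P_j$ be the set of pairs $(\mathrm{tp}(x),\rho,\mathrm{tp}(y))$ of edges with $x$ within distance $j$ of $x_0$. These sets are non-empty and increasing, so $P_j=P_{j+1}$ for some $j$. For each pair in $P_j$ choose a representative edge with $x$ within distance $j$. The pairs of its continuations lie in $P_j$.

Build a tree as follows. The root has type $\mathrm{tp}(x_0)$. It has one successor for each edge leaving $x_0$, marked with the pair of that edge. A node marked $(s,\rho,t)$ has type $t$ and is a $\rho$-neighbour of its predecessor. It has one marked successor for each continuation of the representative of $(s,\rho,t)$. Concept names are interpreted according to the types.

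For each role and type, every node has as many neighbours as the element it copies, since its predecessor replaces the omitted edge. By induction on concepts, every node satisfies exactly the atoms of its type. The subtree at a non-root node depends only on its mark.

For $\mathcal{ALCQ}$ and $\mathcal{ALCI}$, apply the same pigeonhole argument to the sets of types realised within distance $j\le N$. Choose one representative element per type, and give each node a successor for every edge leaving its representative. In $\mathcal{ALCQ}$ we copy only edges labelled with role names, so the predecessor is never counted. In $\mathcal{ALCI}$ the predecessor is an extra neighbour. Its pair occurs in the given interpretation, so it witnesses only atoms $\exists\rho.C$ that the node's type already makes true. ∎

Unravelling a blocked tableau with $k$ unblocked nodes gives at most $k$ non-isomorphic subtrees. A lower bound on subtrees therefore applies to every blocking condition that is justified by unravelling. The radius plays the same part for `Nogood` tables.

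**Definition 5 (Local Refutations).** A *local refutation* is a list $\Phi_1,\dots,\Phi_k$ of properties of elements, where $\Phi_k$ is membership in $E$. Whenever an element $x$ has $\Phi_j$ and $G$ holds within distance 1 of $x$, some element within distance 1 of $x$ must have $\Phi_i$ for some $i<j$.

This describes the propagation of inconsistency across one edge at a time. The properties are arbitrary, so they may mention the predecessor or any cut formulae.

**Lemma 2.** *The length of a local refutation is at least the radius.*

*Proof.* By induction on $j$, the concept $G$ fails within distance $j$ of every element that has $\Phi_j$. ∎

### 2.2 Linear Integer Inequalities

Let $P$ be a set of pairs. The *system* of a pair $(s,\rho,t)$ for a role $\sigma$ has an unknown $v_u\in\mathbb N$ for each $(t,\sigma,u)\in P$. For each atom $\exists^{\ge k}\sigma.C$, it requires
$$[\sigma=\rho^-\text{ and }s\models C]+\sum_{u\models C}v_u$$
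to be at least $k$ if $t$ makes the atom true, and at most $k-1$ otherwise. The bracket is 1 or 0, and is the *fine-tuning* of [Din07]. The *root systems* of a type $t$ omit it. We call $P$ *closed* if all systems of its members are feasible.

**Lemma 3.** *A problem is satisfiable iff there are a closed set $P$ and a type $t\models E$ whose root systems over $P$ are feasible.*

*Proof.* Given a model, take the pairs of all its edges. Counting neighbours, and truncating each count at the largest threshold, solves the systems. Conversely, the solutions prescribe the successors in a tree as in Lemma 1, and the same induction shows that this tree is a model. ∎

## 3 The Construction for $\mathcal{ALCQI}$

We store a tape of $2p$ bits on an edge, with $p$ bits at each end. Counting lets an element pass its predecessor's half to its successors, although its own type does not record that half.

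**Definition 6 (Split Programs).** A *split program* of half-width $p$ has a finite set $Q$ of states and a start state $q_{\rm in}$. A *configuration* is $(q,z)$, with tape $z=(z^0,z^1)$ and $z^h\in\{0,1\}^p$. Each state carries one instruction:

- $\mathsf{accept}$;
- $\mathsf{and}(q_0,q_1)$ or $\mathsf{or}(q_0,q_1)$, with next configurations $(q_0,z)$ and $(q_1,z)$;
- $\mathsf{step}(h,f,\varphi,q_0,q_1)$, whose next configuration has state $q_{\varphi(z^h)}$ and has $z^h$ replaced by $f(z^h)$.

The test $\varphi$ and the $p$ bits of $f$ are given by propositional formulae.

The *accepting* configurations are generated in stages. Those with $\mathsf{accept}$ come first. A configuration is added once all its next configurations have been added, or at least one of them in the case of $\mathsf{or}$. Its *rank* is the stage at which it is added. In particular, a state $q$ with $\mathsf{and}(q,q)$ never accepts.

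Given a program $\mathcal P$, add a state $\mathit{idle}$ with instruction $\mathsf{and}(\mathit{idle},q_{\rm in})$. The problem $\Pi(\mathcal P)$ has one role name $R$, and we put $R_0=R$ and $R_1=R^-$. Its concept names give each element

- a word $X=(X_1,\dots,X_p)$;
- an incoming state $Y$ and an outgoing state $Z$, each coded by $\lceil\log|Q|\rceil$ names $Y_j$ or $Z_j$;
- a *half* and a *side*, written $H_0=\neg H$, $H_1=H$ and $S_0=\neg S$, $S_1=S$;
- a *phase* $F_0$, $F_1$ or $F_2$, with indices read modulo 3.

The propositional concept $\Lambda$ says that exactly one $F_k$ holds, that $Y$ codes a state $q$ whose instruction is not $\mathsf{accept}$, and that $Z$ codes

- $q_0$ or $q_1$, if $q$ carries $\mathsf{and}(q_0,q_1)$;
- $q_b$, if $q$ carries $\mathsf{or}(q_0,q_1)$ and the side is $b$;
- $q_{\varphi(X)}$, if $q$ carries $\mathsf{step}(h,f,\varphi,q_0,q_1)$ and the half is $h$;
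- $q$ itself, if $q$ carries such a step and the half is $1-h$.

The *outgoing word* $X'$ is $f(X)$ in the third case and $X$ otherwise. Its bits $X'_i$ are propositional concepts and need no new names.

The concept $E$ says that $Y$ codes $q_{\rm in}$. The concept $G$ is the conjunction of $\Lambda$, of $\exists^{\le3}R.\top$ and $\exists^{\le3}R^-.\top$, and of the equivalences
$$\exists R_h.(F_k\sqcup C)\ \leftrightarrow\ H_h\sqcap(\neg F_k\sqcup D)\tag{$\star$}$$
for all $h$, all $k$ and all $(C,D)$ in Fig-1, with every choice of $b$, $i$ and $j$.

| | $C$ | $D$ |
|---|---|---|
| (a) | $\bot$ | $\bot$ |
| (b) | $F_{k-1}$ | $\top$ |
| (c) | $F_{k+1}\sqcap S_b$ | $\top$ |
| (d) | $F_{k-1}\sqcap Z_j$ | $Y_j$ |
| (e) | $(F_{k-1}\sqcap X'_i)\sqcup(F_{k+1}\sqcap S_b\sqcap\neg X_i)$ | $\top$ |
| (f) | $(F_{k-1}\sqcap\neg X'_i)\sqcup(F_{k+1}\sqcap S_b\sqcap X_i)$ | $\top$ |

Fig-1. The instances of $(\star)$.

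The problem $\Pi(\mathcal P)$ is computable in polynomial time. Apart from its two unqualified at-most restrictions, it lies in $\mathcal{ALCI}$. By $(\star)$, a type is determined by its concept names, so
$$N\le 12\,|Q|^2\,2^p .\tag{1}$$

## 4 Correctness

### 4.1 Completeness

We first describe all models of $\Pi(\mathcal P)$. Let $x$ have half $h$ and phase $k$.

By (a), taken for all three phases, $x$ has no $R_{1-h}$-neighbour. The same fact applied to its $R_h$-neighbours shows that they have half $1-h$. By (a) again, none of them has phase $k$. Hence $(\star)$ says that some neighbour of $x$ satisfies $C$ iff $x$ satisfies $D$.

By (b), (c) and the at-most restriction, $x$ has exactly three neighbours. One has phase $k-1$, and we call it the *parent* $x^\uparrow$. The other two have phase $k+1$ and different sides, and we call them the *children*. By the phases, $x$ is the parent of its children and a child of its parent. Rows (d), (e) and (f) now give
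$$Y(x)=Z(x^\uparrow),\qquad X(y)=X'(x^\uparrow)\ \text{ for both children }y\text{ of }x.\tag{2}$$

Say that $x$ *carries* the configuration $(Y(x),z)$ with $z^h=X(x)$ and $z^{1-h}=X'(x^\uparrow)$. By (2), both children of $x$ carry the same configuration. Its state is $Z(x)$, and its tape is $z$ with $z^h$ replaced by $X'(x)$.

**Lemma 4 (Completeness).** *If $(q_{\rm in},z)$ is accepting for every $z$, then $\Pi(\mathcal P)$ is unsatisfiable.*

*Proof.* In a model, an element of $E$ would carry an accepting configuration. Choose $x$ carrying an accepting configuration $(q,z)$ of least rank. By $\Lambda$, the instruction of $q$ is not $\mathsf{accept}$.

- For $\mathsf{and}$, both next configurations have smaller rank, and the children of $x$ carry one of them.
- For $\mathsf{or}$, some $(q_b,z)$ has smaller rank. Either $x$ or its sibling has side $b$. That element carries $(q,z)$, so its children carry $(q_b,z)$.
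- For a step on the half of $x$, the children carry the next configuration, which has smaller rank.
- For a step on the other half, the children carry $(q,z)$, and the previous case applies to them.

Each case contradicts the choice of $x$. ∎

### 4.2 Soundness

**Lemma 5 (Soundness).** *If some $(q_{\rm in},z)$ is not accepting, then $\Pi(\mathcal P)$ is satisfiable.*

*Proof.* Take the infinite tree in which every node has a parent and two children, with levels numbered by the integers. A node on level $l$ gets half $l\bmod 2$ and phase $l\bmod 3$, and siblings get different sides. Each edge is an $R$-edge from its end of half 0 to its end of half 1.

Fix a node $x_*$. Every node of half $h$ that is not a proper descendant of $x_*$ gets $X=z^h$ and $Y=Z=\mathit{idle}$, except that $Z(x_*)=q_{\rm in}$.

Label the proper descendants from the top down, with $X$ and $Y$ given by (2) and $Z$ given by $\Lambda$. At $\mathsf{and}$, choose a non-accepting next configuration if there is one. At $\mathsf{accept}$, put $Z=Y$.

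The at-most restrictions hold, and so does every instance of $(\star)$:

- At a node of half $1-h$, both sides are false.
- At a node of half $h$ and phase other than $k$, both sides are true, because some neighbour has phase $k$.
- At the remaining nodes, the instance follows from the shape of the tree and from (2).

Thus $G$ fails only where the incoming state carries $\mathsf{accept}$. The children of $x_*$ satisfy $E$ and carry $(q_{\rm in},z)$. By induction, all their descendants carry non-accepting configurations. So $G$ holds everywhere. ∎

Labelling the whole tree with $\mathit{idle}$ satisfies $G$ for every tape $z$. Hence $N\ge2^p$.

## 5 Complexity

### 5.1 Witnesses and Nogoods

**Theorem 1.** *For every $p\ge1$ there are two problems $\Pi(\mathcal P)$, each of length $p^{O(1)}$ and with $2^p\le N\le84\cdot2^p$, such that:*

1. *The first is satisfiable, and each of its tree models has at least $4^p/3$ non-isomorphic subtrees.*
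2. *The second is unsatisfiable and has radius greater than $4^p$. So each of its local refutations has more than $4^p$ entries.*

*Proof.* The program uses two states to set $z^0$ and $z^1$ to zero, and then enters state $a$. State $a$ increments $z^0$ modulo $2^p$. It moves to $b$ on overflow and stays in $a$ otherwise. State $b$ increments $z^1$. It moves to $\mathit{end}$ on overflow and returns to $a$ otherwise.

The run visits $(a,z)$ for all $4^p$ tapes before it reaches $\mathit{end}$. Once the other names are fixed, $\Lambda$ allows at most seven values of $(Y,Z)$. Hence $N\le 7\cdot12\cdot2^p$.

For the first problem, let $\mathit{end}$ carry $\mathsf{and}(\mathit{end},\mathit{end})$. Lemma 5 gives a model. In any model, the descendants of an element of $E$ carry all configurations of the run. The concept names at the two ends of an edge determine which end is the child and which configuration it carries. So at least $4^p$ differently labelled edges occur. In a rooted tree model, every edge leaves the root of some subtree, and each root has at most three such edges.

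For the second problem, let $\mathit{end}$ carry $\mathsf{accept}$. It is unsatisfiable by Lemma 4. The labelling in the proof of Lemma 5 violates $G$ only at nodes with incoming state $\mathit{end}$. These lie more than $4^p$ levels below the children of $x_*$. So the problem holds up to $4^p$, and Lemma 2 applies. ∎

By Lemma 1, the bounds on subtrees and radius are optimal up to a constant factor.

### 5.2 Time

Our model is the deterministic random access machine (RAM) with logarithmic cost. It simulates multitape Turing machines, and word RAMs with words of polylogarithmic length, with polylogarithmic overhead.

To obtain the exponent 2, we must simulate time $2^m$ on a tape of only $m+O(1)$ bits. Such a tape cannot hold a time and a memory address together. We therefore route each memory request through a network in which the time is turned into the address bit by bit.

**Definition 7 (Cell Systems).** A *cell system* of width $w$ has finitely many labels and rules. A *fact* has the form $\kappa(z)=v$, where $\kappa$ is a label, $0\le z<2^w$, and $v$ is a binary word of a fixed length.

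A *rule* has a head label $\kappa$, at most two premises $(\kappa_i,g_i)$, and Boolean circuits $\varphi$ and $f$. Each $g_i$ is the identity, the flip of a fixed bit, or subtraction of 1 modulo $2^w$. From facts $\kappa_i(g_i(z))=v_i$ with $\varphi(z,v_1,v_2)=1$, the rule derives $\kappa(z)=f(z,v_1,v_2)$.

The system is *functional* if no cell $\kappa(z)$ receives two values.

**Lemma 6.** *Given a functional cell system of even width $w$ and a cell $\kappa_*(z_*)$, one can build in polynomial time a split program of half-width $w/2$ with the following property. For every tape $z$, the configuration $(q_{\rm in},z)$ is accepting iff the cell receives a value with first bit 1.*

*Proof.* Tests and flips of single bits are steps. With $O(w)$ of them, a program can apply any $g_i$ to the tape or write a constant on it.

Introduce a state $[\kappa,i,\beta]$ for each label $\kappa$, position $i$ and bit $\beta$. Introduce a state $[\gamma,\beta]$ for each gate $\gamma$ of each rule. The gate states behave as follows.

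- For an AND gate with inputs $\gamma_1,\gamma_2$, the state $[\gamma,1]$ is the $\mathsf{and}$ of the $[\gamma_j,1]$, and $[\gamma,0]$ is the $\mathsf{or}$ of the $[\gamma_j,0]$. OR gates are dual, and NOT gates exchange 0 and 1.
- If $\gamma$ reads a bit of $z$, then $[\gamma,\beta]$ accepts iff that bit of the tape is $\beta$.
- If $\gamma$ reads bit $i$ of $v_j$, then $[\gamma,\beta]$ applies $g_j$ and moves to $[\kappa_j,i,\beta]$.

The state $[\kappa,i,\beta]$ is a disjunction over the rules with head $\kappa$. For each rule it takes the conjunction of three checks:

- for each premise $j$, after applying $g_j$, one of $[\kappa_j,1,0]$ and $[\kappa_j,1,1]$ accepts;
- the state $[\gamma,1]$ accepts for the output gate $\gamma$ of $\varphi$;
- the state $[\gamma,\beta]$ accepts for the $i$th output gate $\gamma$ of $f$.

We claim that $[\kappa,i,\beta]$ accepts on $z$ iff $\kappa(z)$ receives a value whose $i$th bit is $\beta$. The direction from right to left is an induction on derivations.

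For the converse, use induction on the rank, and consider a rule whose checks succeed. By the first check, its premise cells receive values, and these are unique by functionality. Every input state of this rule that accepts on $z$ with smaller rank therefore reports a correct bit. By induction over the circuits, so does every such gate state. Hence the rule applies and produces bit $\beta$ in position $i$.

Finally, $q_{\rm in}$ writes $z_*$ on the tape and moves to $[\kappa_*,1,1]$. ∎

**Definition 8 (Read-Once Recurrences).** Let $T=2^{w-1}$. A word $s_0$ and circuits $a,\delta$ define a *read-once recurrence* of width $w$ by
$$a_t=a(s_t)\quad(t<T),\qquad s_{t+1}=\delta(s_t,s_{a_t})\quad(t+1<T),\qquad s_z=0\quad(T\le z<2^w).$$
The *requests* $a_t<2^w$ must be pairwise distinct, and each must satisfy $a_t\le t$ or $a_t\ge T$.

**Lemma 7.** *Fix a RAM that runs in time $O(2^m)$ on inputs of length $m$. From such an input one can compute, in time $m^{O(1)}$, a read-once recurrence of even width $w$ with $m\le w\le m+O(1)$, such that $s_{T-1}$ has first bit 1 iff the RAM accepts.*

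*Proof.* Store the memory in a binary tree with labels from a finite alphabet. A prefix-free code of an address spells a path from the root. Below that path, a chain of nodes holds the content of the register and an end marker. Use one cursor in the tree and a constant number of stacks for arithmetic. An instruction of cost $k$ then takes $O(k)$ *moves*, each of which is a cursor step, a relabelling, a push or a pop.

Represent these data by immutable records. A stack is a linked list. The machine holds the label at the cursor, pointers to the two subtrees, and a pointer to the list of ancestors. An ancestor record holds a label, the direction taken, a pointer to the other subtree, and a pointer to the next ancestor.

A step down creates an ancestor record and consumes the record of the child, if there is one. A step up creates a record for the node left and consumes an ancestor record. So every move creates at most one record and consumes at most one. Each unconsumed record has exactly one pointer to it, held by the machine or by another unconsumed record. That pointer is discarded when the record is consumed. Hence no record is read twice.

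Let $s_t$ consist of an acceptance bit, the clock $t$, the input with its reading position, the control state, the label and pointers held after $t$ moves, and the record created by the latest move. The pointer to that record is $t$.

Let $a_t$ be the pointer consumed by the next move. If there is none, put $a_t=T+t$. Choose $T=O(2^m)$ larger than the number of moves, and let the machine idle after it halts. The words $s_t$ have $O(m)$ bits, and circuits for $a$ and $\delta$ can be built in polynomial time. ∎

**Lemma 8.** *From a read-once recurrence of width $w$ one can compute, in polynomial time, a functional cell system of width $w$ that derives $\mathsf{St}(t)=s_t$ for all $t<T$.*

*Proof.* There are three steps.

(1) *Routes.* For $0\le j\le w$, let $\alpha_j(t)$ be the number formed by the top $j$ bits of $a_t$. Let $e_j(t)$ be the number of $t'<t$ with $\alpha_j(t')=\alpha_j(t)$. Since the requests are distinct, $e_j(t)<2^{w-j}$. Therefore
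$$\pi_j(t)=\alpha_j(t)\,2^{w-j}+e_j(t)$$
is injective in $t$. It satisfies $\pi_0(t)=t$ and $\pi_w(t)=a_t$.

For $j<w$, let $d_j(a)$ be the bit of $a$ that follows its top $j$ bits. For $0\le i\le w$, let $\pi_{j,i}(t)$ take its lowest $i$ bits from $\pi_{j+1}(t)$ and its other bits from $\pi_j(t)$. We claim that
$$t\mapsto\big(d_j(a_t),\ \pi_{j,i}(t)\big)\quad\text{is injective.}\tag{3}$$

Suppose $t'<t$ have the same image. The top $j$ bits of $\pi_{j,i}(t)$ form $\alpha_j(t)$. Together with the bit $d_j$, this gives $\alpha_{j+1}(t')=\alpha_{j+1}(t)$. The numbers $\pi_j(t')$ and $\pi_j(t)$ agree outside their lowest $i$ bits, so
$$0<e_{j+1}(t)-e_{j+1}(t')\le e_j(t)-e_j(t')<2^i .$$
But $e_{j+1}(t)-e_{j+1}(t')=\pi_{j+1}(t)-\pi_{j+1}(t')$ is divisible by $2^i$, because the lowest $i$ bits agree. This contradiction proves (3).

(2) *Rules.* The labels stand for states, packets, counters, forward travel, backward travel and answers. In Fig-2 we have $0\le i,j<w$ and $d\in\{0,1\}$. Bits are numbered from 0 at the low end, and $z[i\leftarrow y]$ is $z$ with bit $i$ replaced by bit $i$ of $y$. We identify $\mathsf{An}_w$ with $\mathsf{St}$, and $\mathsf{Bk}_{j,d,w}$ with $\mathsf{An}_{j+1}$.

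| | Derive | If |
|---|---|---|
| 1 | $\mathsf{St}(0)=s_0$, and $\mathsf{St}(z)=0$ for $z\ge T$ | (no premise) |
| 2 | $\mathsf{Pk}_0(z)=a(s)$ | $\mathsf{St}(z)=s$ and $z<T$ |
| 3 | $\mathsf{Ct}_j(z)=(0,0)$ | $2^{w-j}$ divides $z$ |
| 4 | $\mathsf{Ct}_j(z)=(c_0,c_1)$ with $c_{d_j(a)}$ increased by 1 | $\mathsf{Ct}_j(z-1)=(c_0,c_1)$, $\mathsf{Pk}_j(z-1)=a$, and $2^{w-j}$ does not divide $z$ |
| 5 | $\mathsf{Fw}_{j,d,0}(z)=(a,y)$, where $y$ is $a$ with its lowest $w-j-1$ bits replaced by $c_d$ | $\mathsf{Pk}_j(z)=a$, $\mathsf{Ct}_j(z)=(c_0,c_1)$, and $d=d_j(a)$ |
| 6 | $\mathsf{Fw}_{j,d,i+1}(z[i\leftarrow y])=(a,y)$ | $\mathsf{Fw}_{j,d,i}(z)=(a,y)$ |
| 7 | $\mathsf{Pk}_{j+1}(z)=a$ | $\mathsf{Fw}_{j,d,w}(z)=(a,y)$ |
| 8 | $\mathsf{Bk}_{j,d,i}(z)=s$ | $\mathsf{Fw}_{j,d,i}(z)=(a,y)$ and $\mathsf{Bk}_{j,d,i+1}(z[i\leftarrow y])=s$ |
| 9 | $\mathsf{An}_j(z)=s$ | $\mathsf{Bk}_{j,d,0}(z)=s$ |
| 10 | $\mathsf{St}(z)=\delta(s,s')$ | $\mathsf{St}(z-1)=s$, $\mathsf{An}_0(z-1)=s'$, and $0<z<T$ |

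Fig-2. The routing rules.

Lines 6 and 8 each stand for two rules of Definition 7. One uses the identity and the other flips bit $i$, and their guards compare bit $i$ of the head address with bit $i$ of $y$. There are $O(w^2)$ rules in all. Values are padded to a common length.

(3) *Derivable facts.* Call the following facts *intended*.

- $\mathsf{St}(z)=s_z$ for every $z$.
- For $t<T$, the facts $\mathsf{Pk}_j(\pi_j(t))=a_t$ and $\mathsf{An}_j(\pi_j(t))=s_{a_t}$.
- For $t<T$ and $d=d_j(a_t)$, the facts $\mathsf{Fw}_{j,d,i}(\pi_{j,i}(t))=(a_t,\pi_{j+1}(t))$ and $\mathsf{Bk}_{j,d,i}(\pi_{j,i}(t))=s_{a_t}$.
- $\mathsf{Ct}_j(\alpha2^{w-j}+e)=(c_0,c_1)$, whenever $e<2^{w-j}$ and at least $e$ requests have top $j$ bits $\alpha$. Here $c_d$ counts those among the first $e$ such requests whose next bit is $d$.

By (3) and the injectivity of $\pi_j$, no cell has two intended values. Each rule maps intended facts to an intended fact. For line 5, note that $c_d=e_{j+1}(t)$ at $z=\pi_j(t)$, so $y=\pi_{j+1}(t)$. For lines 6 and 8, note that
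$$\pi_{j,i}(t)[i\leftarrow\pi_{j+1}(t)]=\pi_{j,i+1}(t).$$
The other lines follow directly from the definitions. So only intended facts are derivable, and the system is functional.

Now assume that $\mathsf{St}(0),\dots,\mathsf{St}(t)$ and the packets of all times $t'<t$ have been derived. Line 2 gives $\mathsf{Pk}_0(t)$. The positions from $\alpha_j(t)2^{w-j}$ to $\pi_j(t)-1$ hold packets of earlier times, so lines 3 and 4 give $\mathsf{Ct}_j(\pi_j(t))$. Lines 5 to 7 then carry the packet of time $t$ through all levels $j$.

Since $a_t\le t$ or $a_t\ge T$, the cell $\mathsf{St}(a_t)$ has its value. Lines 8 and 9 carry that value back to $\mathsf{An}_0(t)$. If $t+1<T$, line 10 gives $\mathsf{St}(t+1)$. Induction on $t$ completes the proof. ∎

**Theorem 2.** *There are a constant $c$ and a family of problems $\Pi(\mathcal P)$ with $L=(\log N)^{O(1)}$ such that every deterministic RAM deciding the family takes time at least $N^2/(\log N)^c$ on infinitely many members. The family can be decided in time $N^2(\log N)^{O(1)}$.*

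*In particular, $\mathcal{ALCQI}$ has no deterministic procedure with running time $O(N^{2-\varepsilon}L^d)$, for any constants $\varepsilon>0$ and $d$.*

*Proof.* By the time hierarchy theorem for RAMs [CR73], some language is decidable in time $O(2^m)$ but not in time $O(2^m/m)$. Given an input of length $m$, apply Lemmas 7, 8 and 6, the last with the cell $\mathsf{St}(T-1)$. In time $m^{O(1)}$ we obtain a program $\mathcal P$ of half-width $p=m/2+O(1)$.

By Lemmas 4 and 5, the input belongs to the language iff $\Pi(\mathcal P)$ is unsatisfiable. We have $L=m^{O(1)}$, and (1) together with $N\ge 2^p$ gives
$$2^{m/2}\le N\le2^{m/2}m^{O(1)} .$$
For a large enough constant $c$, it follows that $N^2/(\log N)^c\le2^m/m$ for all large $m$. A RAM that stays below this time on all but finitely many members would decide the language in time $O(2^m/m)$, which is impossible.

For the upper bound, read $\mathcal P$ off the problem. It has $4^p|Q|\le N^2|Q|$ configurations, each with at most two next configurations. Backward propagation finds the accepting ones with a linear number of operations. ∎

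In this family the types can be listed in time $N(\log N)^{O(1)}$, and no numeral exceeds 3. So the lower bound remains true if the list of types is supplied for free. The next statement shows what a larger exponent would require.

**Proposition 1.** *If SAT instances of length $s$ can be decided in time $s^{1+o(1)}$, then $\mathcal{ALCQI}$ problems can be decided in time $N^{2+o(1)}L^{O(1)}$.*

*Proof.* Under the assumption, self-reduction lists the types in time $NL^{O(1)}$.

A non-negative integer combination of vectors in $\{0,1\}^k$ is also such a combination of at most $2k\log(4k)$ of them [ES06]. So each feasible system in Lemma 3 has a solution that can be written in $L^{O(1)}$ bits. A closed set, a root type and these solutions form a certificate of length $N^2L^{O(1)}$. A multitape Turing machine checks it within a bound of the same form, using sorting to check that every pair used belongs to the set.

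Pad the problem to that length. SAT is complete for nondeterministic quasi-linear time under quasi-linear reductions [Sch78], which gives the claim. ∎

### 5.3 Numerals

We turn to the cost of a single node. A *0/1 system* asks whether $Av=b$ has a solution $v\in\mathbb N^\ell$, where $A\in\{0,1\}^{m\times\ell}$ and $b\in\mathbb N^m$. Listing the columns of $A$ may take exponentially many symbols in $m$. We store them in a numeral instead.

**Lemma 9.** *Given a 0/1 system and $g\ge1$, one can compute an $\mathcal{ALCQ}$ concept that is satisfiable iff the system is feasible. The concept has one role name, role depth two and $O(m+g)$ symbols. Its numerals are entries of $b$ or are at most $2^{O(m\lceil\ell/g\rceil)}$. The computation takes time $2^{O(m)}$ times a polynomial in $g$ and the input length.*

*Proof.* For all large $x$ there is a prime in $[x,x+x^{2/3}]$ [Ing37]. After adding a constant number of zero rows, we can therefore find, for each distinct column $c$ of $A$, a prime $q_c$ whose binary expansion is a 1, then $c$, then $3m$ further bits. Exhaustive search takes time $2^{O(m)}$.

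Divide these primes into $g$ groups of size at most $\lceil\ell/g\rceil$. Let $K_e$ be the product of group $e$, and let $K=\max_eK_e$. A number with exactly $4m+1$ bits divides some $K_e$ iff it is one of the $q_c$.

Write $\#C$ for the number of $R$-neighbours in $C$. With a fresh name $W$ for each use, put
$$\mathrm{Eq}(C,D)=\exists^{=K}R.(C\sqcup W)\ \sqcap\ \exists^{=K}R.(D\sqcup W)\ \sqcap\ \exists^{\le0}R.\big(W\sqcap(C\sqcup D)\big).$$
This concept implies $\#C=\#D\le K$.

At each element, names $B_1,\dots,B_{4m}$ give the bits that follow the leading 1 of a number $q$. Let $\mathrm{Div}$ be the conjunction of $\bigsqcup_e\exists^{=K_e}R.T_{4m}$ and, for $1\le j\le4m$, the following concepts:

- at-most-zero restrictions that make $U_j$, $U'_j$ and $V_j$ pairwise disjoint among the $R$-neighbours;
- $\mathrm{Eq}(U_j,T_{j-1})$, $\mathrm{Eq}(U'_j,T_{j-1})$ and $\mathrm{Eq}(T_j,\ U_j\sqcup U'_j\sqcup V_j)$;
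- $\big(B_j\sqcap\mathrm{Eq}(V_j,T_0)\big)\sqcup\big(\neg B_j\sqcap\exists^{\le0}R.V_j\big)$.

Then $\mathrm{Div}$ implies $\#T_j=2\,\#T_{j-1}+B_j\cdot\#T_0$. Hence $\#T_{4m}=q\cdot\#T_0$, and $q$ divides some $K_e$.

Conversely, suppose $q$ divides $K_e$. Put $\#T_0=K_e/q$, and give each of the names $T_j,U_j,U'_j,V_j$ its own set of new neighbours, of the size required above. All these sizes are at most $K$. For each required $\mathrm{Eq}(C,D)$, add $K-\#C$ new neighbours that belong only to its name $W$. This satisfies $\mathrm{Div}$.

So the values of $(B_1,\dots,B_m)$ that are consistent with $\mathrm{Div}$ are exactly the columns of $A$. The required concept is
$$\exists^{\le0}R.\neg\mathrm{Div}\ \sqcap\ \exists^{=b_1}R.B_1\sqcap\dots\sqcap\exists^{=b_m}R.B_m .$$
In a model, counting the neighbours with each non-zero column gives a solution. From a solution $v$, we build a model with $v_c$ neighbours for each column $c$. ∎

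**Theorem 3.** *Let $f$ be non-decreasing, with $f(n)\ge n$ and $f(2n)=O(f(n))$. The following are equivalent.*

1. *$\mathcal{ALCQI}$ problems can be decided in time $2^{O(f(n))}L^{O(1)}$.*
2. *The same holds for $\mathcal{ALCQ}$ concepts of role depth two, with one role name and no axioms.*
3. *0/1 systems with $m$ rows can be decided in time $2^{O(f(m))}$ times a polynomial in their length.*

*Proof.* Statement 2 is a special case of statement 1. It implies statement 3 by Lemma 9 with $g=1$.

Assume statement 3. Start with all pairs, and repeatedly delete a pair that has an infeasible system. This gives the largest closed set, which decides the problem by Lemma 3. Since $N\le2^n$, we solve $2^{O(n)}$ systems, each with at most $n$ rows.

Each of them becomes a 0/1 system as follows. Move the bracket to the right-hand side. A negative upper bound means infeasibility, and a negative lower bound is replaced by 0. Add a slack column for each upper bound. Add every column obtained from an existing one by changing ones to zeros in lower-bound rows. Then replace the inequalities by equations. This preserves feasibility in both directions and leaves at most $2^n$ distinct columns. ∎

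**Corollary 1.** *$\mathcal{ALCQI}$ problems can be decided in time $2^{O(n\log n)}L^{O(1)}$. If ETH holds, no procedure takes time $2^{o(n\log n)}$ times a polynomial in the input length. This is so even for the concepts of statement 2, and even with unary numerals.*

*Proof.* Statement 3 holds for $f(m)=m\log (2m)$ [JR19], which gives the upper bound.

Knop, Pilipczuk and Wrochna [KPW19, Section 2.3] reduce 3SAT with $M$ variables and clauses, in polynomial time, to a 0/1 system with $m=\Theta(M/\log M)$, $\ell=O(M)$ and $\max_i b_i=O(M)$. Apply Lemma 9 with $g=Cm$ for a constant $C$. Then $n\log n=O(M)$ for fixed $C$, and the unary length is $2^{O(M/C)+o(M)}$.

The supposed procedure would decide 3SAT in time $2^{O(M/C)+o(M)}$, where the constant in $O(M/C)$ does not depend on $C$. As $C$ is arbitrary, this contradicts ETH by the sparsification lemma [IPZ01]. ∎

A refutation of ETH has recently been claimed, as reported in [DRW26]. Only the lower bound in Corollary 1 uses that hypothesis. Without it, Theorem 3 still shows that a bound $c^nL^{O(1)}$ for $\mathcal{ALCQI}$ is equivalent to a single-exponential algorithm for 0/1 systems. None of this contradicts a bound that is exponential in a size measure counting the digits of the numerals.

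## 6 Summary and Related Work

The procedure studied here is from [Din07]; see also [DH07]. Tobies [Tob01] proved the ExpTime upper bound for binary numerals. Pairwise blocking is treated in [HST00] and [MSH09], and elimination of pairs in [RKH12]. Lemmas 1 and 3 restate these known ideas. The usual hardness constructions [FL79, CKS81] keep a whole configuration in one type, so they give at most linear bounds in $N$. We know of no earlier unconditional time bound that is superlinear in $N$.

Section 5.2 adapts several known tools. Storing the memory of a RAM in a tree goes back to [PR81], and the cursor representation is Huet's zipper [Hue97]. Simulating a RAM by routing read-once requests through a cyclic network is due to Heath, Kolesnikov and Ostrovsky [HKO23]; see also [Hea23]. Claim (3) is the classical packing argument for butterfly networks [Lei92]. Our use requires a network that can be navigated in place, on a tape divided between two elements.

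The tight bounds for explicitly given 0/1 systems are from [JR19] and [KPW19]. The latter paper also expresses equality by complementing to a common constant, as $\mathrm{Eq}$ does. Its matrices are listed in the input, and the divisibility concept of Lemma 9 is what brings them down to $O(m)$ symbols.

We have shown that (1) combining counting with inverse roles raises the worst-case number of subtrees and the radius from linear to quadratic in the number of types, (2) essentially quadratic time is necessary for every deterministic procedure, and (3) with numerals at unit cost, the best exponent is that of integer programming with a 0/1 matrix. The separation from $\mathcal{ALCQ}$ and $\mathcal{ALCI}$ is proved for subtrees and radius only. We do not claim subquadratic deterministic procedures for those two logics.
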